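# Planning over Finite Traces with Faint Sensors: POMDP Reachability Is Approximable for Almost Every Full-Rank Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a probabilistic process is only partly observed, finding its most likely trace, or the best plan for it, leads to reachability in partially observable Markov decision processes (POMDPs). In general, no algorithm approximates the value of this problem. We prove that, in every finite POMDP, any strategy can be matched up to $\varepsilon$ within a computable number of steps, provided that the new strategy also receives an arbitrarily faint noisy reading of the current state. The dynamics are neither restricted nor perturbed. It follows that, for every choice of rational dynamics, the unbounded-horizon reachability value can be approximated for almost every observation matrix with at least as many observations as states. We apply these results to probabilistic temporal logic over finite traces.

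## Introduction

Temporal logic over finite traces (De Giacomo and Vardi 2013) describes processes that end, but may take arbitrarily long to do so. Maggi, Montali, and Peñaloza (2020) added uncertainty to it. In their logic $\mathrm{PLTL}_f$, several evolutions of a process coexist until an observation tells them apart, and the central inference is to find a most likely trace. Their algorithm evaluates one branch of a model at a time. An observer, however, cannot distinguish branches that carry the same trace. Once their probabilities are added, the inference becomes a planning problem under partial observation.

Such problems face a well-known barrier: the optimal probability of reaching a goal in a POMDP cannot be approximated (Condon and Lipton 1989; Madani, Hanks, and Condon 2003). Whether it equals 1 remains undecidable when the transition probabilities are replaced by nearby ones (Fijalkow et al. 2014). Positive results therefore restrict the model. They assume that the process forgets its past (Chatterjee et al. 2024; 2026), that the state is sometimes revealed with certainty (Belly et al. 2025; Asadi, Chatterjee, and Lurie 2026), or that a state, once known, remains known (Fijalkow et al. 2026). Noisy but informative sensors are known to help with state tracking and with planning for a given horizon (Even-Dar, Kakade, and Mansour 2007; Golowich, Moitra, and Rohatgi 2023). Those results do not bound the horizon needed for reachability, where arbitrarily rare events can determine the value.

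Our main contribution is a computable bound on this horizon, valid for arbitrary finite dynamics, in exchange for an arbitrarily small amount of extra information per step (Theorem 2).

Our second contribution removes the extra information for almost all sensors (Theorem 3). If there are at least as many observations as states, a single procedure approximates the value of the POMDP itself, outside a set of observation matrices of measure zero. It never returns a wrong answer.

Our third contribution concerns $\mathrm{PLTL}_f$ (Theorem 5). With branch probabilities added, the probability of the most likely trace cannot be approximated, but our horizon bound applies when the process can be faintly sensed.

The closest technical precedent is the approximate comparison of distance automata by Colcombet and Daviaud (2016). Lemma 6 adapts their use of factorisation forests (Simon 1990). All proofs are in Appendix A.

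## Preliminaries

We assume basic knowledge of martingales. Logarithms have base 2, and vectors and matrices are compared entrywise.

**POMDPs.** A *POMDP* $\mathcal P$ has a set $Q$ of $d$ states, an initial state $q_0$, a goal $F\subseteq Q$, and finitely many actions and observations. The entry $M_{a,o}(q,q')$ is the probability that action $a$ leads from $q$ to $q'$ and produces observation $o$. We assume w.l.o.g. that $F$ is never left.

A *strategy* chooses actions, possibly at random, from past actions and observations. We write $\mathsf{val}_n(\mathcal P)$ for the largest probability of reaching $F$ within $n$ steps, and $\mathsf{val}(\mathcal P)=\sup_n\mathsf{val}_n(\mathcal P)$. Deterministic strategies attain $\mathsf{val}_n$, so it can be computed.

A POMDP with one observation is a *probabilistic automaton*. No algorithm separates automata of value above $7/8$ from automata of value at most $1/8$ (Condon and Lipton 1989; Madani, Hanks, and Condon 2003).

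**Sensors.** A *sensor* is a stochastic matrix $O$ with $d$ rows. The POMDP $\mathcal P\otimes O$ behaves like $\mathcal P$, but on entering a state $q$ the agent also receives a *reading*, drawn independently from row $q$ of $O$. If $\mathcal P$ has one observation, this is the usual POMDP with observation matrix $O$.

For $0<\gamma<1$, the *faint sensor* $S_\gamma$ reports the true state with probability $\gamma$, and a uniformly random state otherwise. The agent is not told which case occurred. We set $\mathcal P^\gamma=\mathcal P\otimes S_\gamma$.

## Planning with a Faint Sensor

A faint sensor never rules out a state, and it need not bring the value close to that of full observation. The following example adapts a construction of Gimbert and Oualhadj (2010).

**Example 1.** From the state *start*, the process moves to *good* or *bad* with equal probability. The action *claim* leads from *good* to the goal, and from *bad* to a sink. The action *wait* preserves *good* with probability $x$ and *bad* with probability $y$, where $0<x,y<1$. Otherwise it returns to *start*. Only these returns are observed.

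If $x\le y$, the value is $1/2$. If $x>y$, it is 1, since the agent can retry until it sees a very long run without a return. The horizon needed grows without bound as $x$ decreases to $y$.

A reading of $S_\gamma$ multiplies the odds of *good* by at most $\rho=1+5\gamma/(1-\gamma)$. Hence $\mathsf{val}(\mathcal P^\gamma)$ is 1 if $\rho x>y$, and at most $\rho/(1+\rho)$ otherwise. The sensor moves the threshold only slightly, but it gives all instances with $x>y$ a uniform margin.

The same effect occurs in every POMDP.

**Theorem 2.** *There is a computable function $H(d,p,\gamma,\varepsilon)$ with the following property. If $\mathcal P$ has $d$ states and all non-zero entries of its matrices $M_{a,o}$ are at least $p$, then, for all rational $\gamma,\varepsilon\in(0,1)$,*
$$\mathsf{val}(\mathcal P)\le \mathsf{val}_H(\mathcal P^\gamma)+\varepsilon .$$

The proof runs value iteration for $\mathcal P^\gamma$ until it almost stalls for a long time, which must happen within a computable number of steps. A strategy of $\mathcal P$ that still does much better must collect its advantage from rare events. We follow one such event and use the readings to abandon attempts that stray from it. This suppresses the competing losses exponentially in the time spent astray. The resulting margin lets us compress the event to bounded length, which contradicts the stall.

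## Almost Every Sensor

Theorem 2 compares two different POMDPs, and their values need not converge as $\gamma\to0$; take $x=y$ in Example 1. The situation improves if the agent already has a sensor of full rank. The faint readings can then be extracted from a slightly sharper version of that sensor, by a garbling in the sense of Blackwell (1953).

Fix $k\ge d$. Let $\mathcal O$ be the set of $d\times k$ sensors with positive entries and rank $d$. It is open and has full measure among all $d\times k$ sensors. Let $O_t=tO+(1-t)O_{\mathrm{unif}}$, where all entries of $O_{\mathrm{unif}}$ are $1/k$. The *ray* of $O$ consists of the sensors $O_t\in\mathcal O$ with $t>0$.

**Theorem 3.** *There is a procedure that takes a POMDP $\mathcal P$ with rational probabilities, a rational $\varepsilon>0$, and a sensor $O\in\mathcal O$, given exactly or through arbitrarily precise approximations, and has the following properties.*

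1. *If it halts, it returns $\mathsf{val}(\mathcal P\otimes O)$ up to an error of $\varepsilon$.*
2. *For fixed $\mathcal P$ and $\varepsilon$, it halts on all but at most $2/\varepsilon$ sensors of each ray.*
3. *For fixed $\mathcal P$ and Lebesgue-almost every $O$, it halts for every $\varepsilon$.*

Item 2 makes the result meaningful for rational sensors too. The exceptions are noise levels at which the value jumps, such as $\rho x=y$ in Example 1.

## Probabilistic Entailment in $\mathrm{PLTL}_f$

We recall the logic of Maggi, Montali, and Peñaloza (2020). An interpretation is a finite tree labelled with valuations, with a probability distribution on the children of each inner node. Probability 0 is allowed. Besides the Boolean connectives, there are three constructors:

- $\bigcirc\varphi$ holds at an inner node whose children all satisfy $\varphi$;
- $\varphi\,U\,\psi$ holds if $\psi$ holds, or if $\varphi$ holds and all children satisfy $\varphi\,U\,\psi$;
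- $\circledcirc_{\bowtie p}\varphi$ holds if the children satisfying $\varphi$ have total probability $\bowtie p$, where ${\bowtie}\in\{\le,\ge,<,>\}$ and $p$ is rational.

**Definition 4.** Fix a formula $\phi$ and a set $V$ of its variables. A *plan* sees the valuations visited so far, and either stops or names the next values of $V$. It *succeeds* on a branch if all the named values are correct and it stops exactly at the leaf. Let $\mathsf{opt}(\phi)$ be the supremum of the success probability over all plans and all models of $\phi$.

If $V$ contains all variables, $\mathsf{opt}(\phi)$ is the optimistic probability of a most likely trace, summed over the branches that carry it. For smaller $V$, the plan commits only to the controllable part of the process and reacts to the rest.

The *type* of a node is the set of subformulas of $\phi$ that it satisfies. Let $Q$ consist of the types that occur in some interpretation, together with two symbols *win* and *lose*. In a *$\gamma$-sensed model*, each non-root node also carries a reading in $Q$. Conditional on the parent and on the type $q$ of the child, this reading is distributed as row $q$ of $S_\gamma$. Define $\mathsf{opt}^\gamma(\phi)$ like $\mathsf{opt}(\phi)$, using $\gamma$-sensed models and plans that also see the readings.

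**Theorem 5.** *No algorithm approximates $\mathsf{opt}(\phi)$ within $1/4$, even if $V$ contains all variables. However, given a satisfiable $\phi$, a set $V$, and rational $\gamma,\varepsilon\in(0,1)$, one can compute a number $r$ with*
$$\mathsf{opt}(\phi)-\varepsilon\le r\le\mathsf{opt}^\gamma(\phi).$$

## Conclusions

An arbitrarily faint reading of the state suffices to bound the planning horizon effectively. As a result, POMDP reachability is approximable for almost every sensor with at least as many readings as states, whatever the dynamics.

The bound is far too large for practical use, and we make no complexity claim. We leave open the case of fewer readings than states, objectives other than reachability, and whether a different procedure can handle the exceptional sensors in $\mathcal O$.

## References

Asadi, A.; Chatterjee, K.; and Lurie, D. 2026. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099.

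Belly, M.; Fijalkow, N.; Gimbert, H.; Horn, F.; Pérez, G. A.; and Vandenhove, P. 2025. Revelations: A decidable class of POMDPs with omega-regular objectives. In *Proc. AAAI*.

Blackwell, D. 1953. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24(2):265–272.

Chatterjee, K.; Lurie, D.; Saona, R.; and Ziliotto, B. 2024. Uniform value and decidability in ergodic blind stochastic games. arXiv:2405.12583.

Chatterjee, K.; Lurie, D.; Saona, R.; and Ziliotto, B. 2026. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

Colcombet, T., and Daviaud, L. 2016. Approximate comparison of functions computed by distance automata. *Theory Comput. Syst.* 58(4):579–613.

Condon, A., and Lipton, R. J. 1989. On the complexity of space bounded interactive proofs. In *Proc. FOCS*.

De Giacomo, G., and Vardi, M. Y. 2013. Linear temporal logic and linear dynamic logic on finite traces. In *Proc. IJCAI*.

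Even-Dar, E.; Kakade, S. M.; and Mansour, Y. 2007. The value of observation for monitoring dynamic systems. In *Proc. IJCAI*.

Fijalkow, N.; Gimbert, H.; Horn, F.; and Oualhadj, Y. 2014. Two recursively inseparable problems for probabilistic automata. In *Proc. MFCS*. arXiv:1709.03122.

Fijalkow, N.; Ghosh, A.; Kniazev, R.; Pérez, G. A.; and Vandenhove, P. 2026. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473.

Gimbert, H., and Oualhadj, Y. 2010. Probabilistic automata on finite words: Decidable and undecidable problems. In *Proc. ICALP*.

Golowich, N.; Moitra, A.; and Rohatgi, D. 2023. Planning and learning in partially observable systems via filter stability. In *Proc. STOC*.

Madani, O.; Hanks, S.; and Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147(1–2):5–34.

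Maggi, F. M.; Montali, M.; and Peñaloza, R. 2020. Temporal logics over finite traces with uncertainty. In *Proc. AAAI*. arXiv:1903.04940.

Simon, I. 1990. Factorization forests of finite height. *Theoret. Comput. Sci.* 72(1):65–94.

## Appendix A: Proofs

### Min-Plus Words

A *letter* is a $D\times D$ matrix with entries in $\{-B,\dots,B,\infty\}$, together with a left and a right label from a set of $D$ labels. A *word* is a non-empty sequence of letters whose adjacent labels agree. We write $\odot$ for the min-plus product, and $C(w)$ for the product of the letters of $w$.

The *shape* of $w$ consists of its two outer labels and the positions of the finite entries of $C(w)$. Shapes, with a zero added, form a finite semigroup $\mathcal S$. By Simon (1990), every word has a factorisation tree of height at most $9|\mathcal S|$ in which each inner node has either two children, or children that all have the same idempotent shape.

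**Lemma 6.** *From $D$, $B$ and $\eta\in(0,1]$ one can compute $E$ such that, for every word $w$ and $s\in(0,1]$, some word $w'$ over the letters of $w$ has the same shape as $w$ and satisfies*
$$C(w')\ge sC(w)-\eta s|w|-E,\qquad |w'|\le(1+\eta)s|w|+E .$$

*Proof.* We say that $w'$ is $w$ *scaled by* $s$. Add to all letters an isolated index with diagonal entry $-1$, and include it in $D$. The second inequality then follows from the first.

We use induction on the height, for all $\eta$ at once. A single letter is left unchanged. For a product of boundedly many words, we scale each of them and add the constants.

Now let $w$ be a product of factors with the same idempotent shape, and let $k\ge2(3D+1)B/\eta$. Split the factors into consecutive groups of $k$. In each complete group, call one shortest factor a *connector*. The connectors have total length at most $|w|/k$. They separate *blocks* of fewer than $2k$ factors. By induction, blocks and connectors can be scaled with parameters $\eta/2$ and some computable $E_1$.

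Cut $w$ into *sections*. These are, alternately, one possibly empty block, and a longest stretch of length at most $|w|/k$ that begins and ends with a connector. Call the latter sections *light*. There are at most $2k+1$ of them. Each non-empty section that is a block is scaled by $s$.

The finite entries of the idempotent shape define a transitive relation on the indices. A *class* is a maximal set of mutually related indices. For a class $\Gamma$ and a non-empty block $b$, put $\mu_\Gamma(b)=\min_{i,l\in\Gamma}C(b)(i,l)$.

Consider a light section $u$ with non-empty blocks $b_1,b_2,\dots$ By Carathéodory's theorem for cones,
$$s\sum_r\mu(b_r)=\sum_r c_r\,\mu(b_r)$$
for some $c_r\ge0$, at most $D$ of which are non-zero. Replace $u$ by a word $u'$ containing, for each $r$, $\lfloor c_r\rfloor$ copies of $b_r$, and one copy scaled by the fractional part of $c_r$ if that is positive. To keep $u'$ non-empty, append a connector scaled by $1/|w|$. The isolated index gives $\sum_rc_r|b_r|\le s|u|$.

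Let $i,l$ lie in one class $\Gamma$. A path from $i$ to $l$ through $u'$ is in $\Gamma$ between the copies. In $u$, the connectors can join optimal paths through the blocks. Hence, if the connectors of $u$ have total length $z$,
$$C(u')(i,l)\ge sC(u)(i,l)-sBz-\tfrac\eta2 s|u|-O(DBE_1).$$
For any other finite entry, the bounds on the lengths give an error of at most $3Bs|w|/k+O(DBE_1)$. By transitivity, a path through all sections uses fewer than $D$ such entries. Summing the errors along a path proves the claim. ∎

Next, let each letter also carry a *test*. This is a row vector $\varphi$ with entries in $\{-B,\dots,B,\infty\}$. Given a word $w=w_n\cdots w_1$ and a column vector $a_0$ with such entries, put $a_t=w_t\odot a_{t-1}$. The *$t$-th test value* is $\varphi(w_t)\odot a_{t-1}$, and the *output* is $a_n$.

**Lemma 7.** *From $D$ and $B$ one can compute $\ell$ with the following property. Suppose that, for every $t$, the $t$-th test value of $w$ is at least $t$. Then there are $s\in(0,1]$ with $1\le sn\le\ell$, and a word $w'$ of length at most $\ell$ over the letters of $w$, with the same outer labels. Started from $a_0$, this word has non-negative test values and output at least $sa_n-sn$.*

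*Proof.* Add an index $*$ whose row is $\varphi$ and whose diagonal entry is 0. The rest of its column is $\infty$. If a word is applied to a vector with entry $\infty$ at $*$, its output at $*$ is its least test value. Take $\eta=1/20$, and take the integer $E$ of Lemma 6 for these enlarged letters.

Put $t_i=20E\cdot2^i$. If $n<2t_0$, take $w'=w$ and $s=1$. Otherwise, let $I$ be the largest index with $2t_I\le n$, and redefine $t_{I+1}=n$. *Segment* $i\le I$ consists of positions $t_i+1,\dots,t_{i+1}$, and has length at most $3t_i$.

The *colour* of $i$ consists of the left label of $w_{t_i}$ and the vector $a_{t_i}/t_i$, rounded down to multiples of $\eta$. Its finite entries lie in $[-2B,2B]$, so the number of colours is computable.

Let $i_0$ be the last index with the colour of 0. Let $i_{r+1}$ be the last index with the colour of $i_r+1$, and continue until $i_R=I$. These indices have distinct colours, and $i_r\ge r$. To form $w'$, keep positions $1,\dots,t_0$, and then add segment $i_r$ scaled by $s_r=t_r/t_{i_r}$, for $r=0,\dots,R$.

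At stage $r$, passing between equal colours loses at most $\eta t_r$, and scaling loses at most $4\eta t_r$. So the vector after this stage is at least
$$s_ra_{t_{i_r+1}}-5\eta(t_0+\dots+t_r)\ \ge\ s_ra_{t_{i_r+1}}-t_r/2 .$$
The same estimate at $*$ bounds the test values of this stage from below by $s_rt_{i_r}-t_r/2\ge0$. Take $s=s_R$, so that $2t_R\le sn\le4t_R$. The length of $w'$ is computably bounded by Lemma 6. ∎

### Proof of Theorem 2

Assume $p\le1/2$. The *value vector* of an $n$-step strategy lists its success probabilities from all states. Let $K_n$ be the set of vectors lying below the value vector of some randomised $n$-step strategy of $\mathcal P^\gamma$. These sets are closed and convex, and they increase with $n$. For non-empty $S\subseteq Q$, put
$$W_n(S)=\max_{\beta\in K_n}\ \min_{q\in S}\beta(q).$$

**Lemma 8.** *Let $\delta(\sigma)$, $g(\sigma,\sigma')\le\sigma'/4$ and $h(\sigma,\sigma')\in\mathbb N$ be positive computable functions. From them, $d$ and $\varepsilon$, one can compute $H$ such that some $n\le H$ has the following property. For every $\theta_0\in[0,1]$ there are $0<\sigma'\le\sigma\le\varepsilon/2$ such that, with $\theta=\theta_0-g/2$, for all non-empty $S$ and all $\beta\in K_{n+h}$:*

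- **(G1)** *if $\beta\ge\theta+3g$ on $S$, then $W_n(S)\ge\theta+\sigma$;*
- **(G2)** *if $\beta\ge\theta-\sigma$ on $S$, then $W_n(S)\ge\theta$;*
- **(G3)** *if $\beta\ge\theta-\sigma'$ on $S$, then some $\beta'\in K_n$ satisfies $\beta'\ge\theta$ on $S$ and $\beta'\ge\beta-\delta$ everywhere.*

*Proof.* For $f\in(\delta\mathbb Z\cap[0,1])^Q$, define $W_n(S,f)$ like $W_n(S)$, with the additional constraint $\beta\ge f$. Set it to $-2$ if no such $\beta$ exists. Let $N(\sigma)$ be the number of pairs $(S,f)$.

Put $\sigma_0=\varepsilon/2$. For $i\le2^d$ and $l\le N(\sigma_i)$, put
$$\sigma_{i,0}=\sigma_i,\qquad \sigma_{i,l+1}=g(\sigma_i,\sigma_{i,l})/4,\qquad \sigma_{i+1}=\sigma_{i,N(\sigma_i)+1}.$$
This gives finitely many values of $\delta$, $g$ and $h$. All the corresponding numbers $W_n(S,f)$ lie in $[-2,1]$ and increase with $n$. Hence, for some computably bounded $n$, none of them grows by more than the least $g$ between $n$ and $n$ plus the largest $h$.

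Given $\theta_0$, choose $i$ such that no $|W_n(S)-\theta_0|$ lies in $(2\sigma_{i+1},2\sigma_i]$, and put $\sigma=\sigma_i$. Then choose $l$ such that no $|W_n(S,f)-\theta_0|$ lies in $(2\sigma_{i,l+1},2\sigma_{i,l}]$, and put $\sigma'=\sigma_{i,l}$. Both choices exist by the pigeonhole principle.

Each $W_n(S)$ is now within $g/2$ of $\theta_0$, or more than $2\sigma$ away. This gives (G1) and (G2). The same holds for $W_n(S,f)$ with $\sigma'$ in place of $\sigma$. Taking for $f$ the vector $\max(\beta,0)$ rounded down gives (G3). ∎

We take $\delta=\varepsilon\sigma^2/2^{13}$. The argument below places finitely many upper bounds on $g$ and lower bounds on $h$. All of them are computable from $\sigma,\sigma',d,p,\gamma,\varepsilon$ alone, and so they define the functions $g$ and $h$.

Let $n$ be given by Lemma 8. We claim that $\mathsf{val}(\mathcal P)\le W_n(\{q_0\})+\varepsilon$, which proves the theorem. Suppose, on the contrary, that a deterministic strategy $\pi$ of $\mathcal P$ exceeds this bound within $N$ steps.

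**Choosing a Level.** A *node* $v$ is a sequence of observations. Extend $\pi$ arbitrarily to all nodes, obtaining a Markov chain on *pairs* $(v,q)$. Let $\alpha(v,q)$ be the probability of being in $F$ at depth $\max(N,|v|)$. This is a submartingale of the chain. Put
$$Z=\alpha+\tfrac\varepsilon2\alpha^2-\Phi ,$$
where $\Phi$ is the least constant such that $\min_{q\in S}Z(v,q)\le W_n(S)$ for all $v$ and $S$. By assumption, $\Phi>\varepsilon$.

Equality holds for some node and some set $S_0$. We make that node the root, and count time from it. Apply Lemma 8 with $\theta_0=W_n(S_0)\le1-\varepsilon/2$. By (G1), $W_{n+h}(S_0)<\theta+3g$. The minimax theorem gives a distribution $b$ on $S_0$ with
$$b\cdot\beta<\theta+3g\quad\text{for all }\beta\in K_{n+h}.\tag{1}$$

Start the chain from $b$, and write $Z_t$ for the value of $Z$ at time $t$. Then $Z_0\ge\theta$ and $|Z_t|\le2$. For finite stopping times $t\le t'$, expanding the square gives
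$$\mathbb E[Z_{t'}-Z_t]\ \ge\ \tfrac\varepsilon2\,\mathbb E[(\alpha_{t'}-\alpha_t)^2]\ \ge\ \tfrac\varepsilon8\,\mathbb E[(Z_{t'}-Z_t)^2].\tag{2}$$

We use the following terms, where $m$ is fixed in Lemma 9.

- The *band* consists of the pairs with $|Z-\theta|<\sigma/8$.
- A pair is *calm* if it lies in the band and the chain surely stays there for the next $m$ steps.
- A set $S$ is *rich* if it is empty or $W_n(S)\ge\theta+\sigma$.
- A pair is *lucky* if one can assign a rich set to each later node so that, with probability at least $1/2$, the state lies in the assigned set at each of the next $m$ steps.
- A vector $u$ is *available in $t$ steps* if $\theta+u\in K_{n+t}$.

Running a strategy for a bounded time and then continuing with available vectors yields an available vector. So does taking a convex combination of available vectors.

**Lemma 9.** *For a computable $m$, every node $v$ has a vector $u(v,\cdot)$, available in $m$ steps, such that:*

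- *$u=\sigma/4$ at calm lucky pairs;*
- *$u=0$ at all other calm pairs;*
- *$u\ge Z-\theta-3\delta$ at the remaining pairs;*
- *every non-zero entry has absolute value in $[\delta,2]$.*

*Proof.* For a reading $r$ of the state $q$, the quantity $(\mathbf 1[r\in S]-(1-\gamma)|S|/d)/\gamma$ has mean $\mathbf 1[q\in S]$. While the agent follows $\pi$, the readings are independent given the path. It can therefore estimate how often the state lay in prescribed sets during $\nu$ steps. By Hoeffding's inequality, the estimated frequency has error above $\eta$ with probability at most $2e^{-2\gamma^2\eta^2\nu}$.

A *candidate of worth $z$* assigns to each later node a set that is empty or has $W_n\ge z$. We use the following candidates:

- the sets $\{Z\ge z\}$, of worth $z$, for each $z\in(\delta/4)\mathbb Z\cap[-2,2]$;
- the sets $\{Z\ge\theta-\sigma\}$, of worth $\theta$ by (G2);
- for each lucky pair at $v$, its rich sets, of worth $\theta+\sigma$.

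The agent draws $t$ uniformly from $\{\nu+1,\dots,m\}$ and follows $\pi$ from $v$ for $t$ steps. A candidate *passes* if its estimated frequency over the $\nu$ times before $t$ is at least $1-\eta$. The agent selects a passing candidate of highest worth, if there is one, and continues with a strategy attaining $W_n$ for its current set.

Suppose that all estimates have error at most $\eta$. Then a candidate that contained the state throughout the window passes, and a passing candidate missed it at most $2\eta\nu$ times. On a fixed path, among any $\nu$ consecutive values of $t$, at most $2\eta\nu+1$ are misses preceded by so few misses. So the selected set is unlikely to miss the current state.

Choose $\eta$ small, then $\nu$ large, and let $m\ge2\nu$. The resulting value vector $\beta$ is then at least the expected highest worth of a candidate containing the state throughout the window, minus $\min(\sigma',\delta/4)$. Hence $\beta\ge\theta-\sigma'$ at calm pairs, and $\beta\ge\theta+\sigma/2-\delta$ at calm lucky pairs.

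By (2), the probability that $Z$ falls by $\delta/4$ from the start of the window is at most $128\,\mathbb E[Z_t-Z_{t-\nu}]/(\varepsilon\delta^2)$. These expectations telescope, so their average over $t$ is at most $4\nu/(m-\nu)$. For large $m$, it follows that $\beta\ge Z(v,\cdot)-\delta$.

Apply (G3) to the calm states, if there are any, and subtract $\theta$. Finally, lower the entries to obtain the stated form. This costs at most another $\delta$ at pairs that are not calm. ∎

To *stop* at $v$ means to continue with $u(v,\cdot)$. Relative to $\theta$, stopping loses nothing at a calm pair.

**Counting Gains and Losses.** Let $T_0$ be sufficiently large. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are computable, and independent of $T_0$ and $\pi$. Put
$$\lambda=(\log T_0)^{-2},\quad L=\lceil T_0^{1/8}\rceil,\quad L'=\lceil T_0^{1/4}\rceil,\quad T'=\lceil T_0^{1/2}\rceil .$$

Let $\tau_1$ be the first time outside the band. For the analysis only, toss a coin with probability $\lambda$ of heads at every lucky time. Let $\tau$ be the minimum of $\tau_1$ and the time one step after the first head. Beyond depth $N$, pairs outside $F$ lie below the band, and pairs in $F$ are lucky because $F$ is rich. Hence $\mathbb E\tau<\infty$.

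Put $p_i=\Pr(\tau_1\le\tau+i)$. Choose $T\in[T_0,2T_0]$ such that, with $T_1=T+T'$,
$$\sum_{T<i\le T_1}p_i\le\frac\delta4\Big(1+\sum_{i\le T}p_i\Big).\tag{3}$$
Such a $T$ exists. Otherwise the bracket would grow geometrically along $T_0,T_0+T',\dots$, although it is at most $2T_0+2$.

For each time $k$, write $u_k=u_k^+-u_k^-$ for the value of $u$ at that time, and define
$$Y_k=u_k^+\mathbf 1[\tau\ge k-T]\;-\;u_k^-\mathbf 1[\tau\ge k-T_1]\;-\;(k-\tau)^{-2}\mathbf 1[\tau<k-T].$$
Let $\bar Y_k$ be the sum of the absolute values of these three terms.

**Lemma 10.** $\sum_{k\ge0}\mathbb E[Y_k-2\bar Y_k/T]\ge2$.

*Proof.* We have
$$\sum_kY_k\ \ge\ \sum_{t<\tau}u_t+\sum_{i=0}^Tu_{\tau+i}-\sum_{T<i\le T_1}u^-_{\tau+i}-1 .$$
From a pair that is not calm, the chain is outside the band within $m$ steps with probability at least $p^m$. So the expected number of such times before $\tau_1$ is $O(1)$.

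Let $\Lambda$ be the expected number of lucky times before $\tau$. The first sum on the right has mean at least $\sigma\Lambda/4-O(1)$. The third has mean at most $2\sum_{T<i\le T_1}p_i+O(1)$.

For the second sum, note that on the event $\tau_1\le\tau+i$, either $Z_0-\theta\ge\sigma/16$ or $|Z_{\tau_1}-Z_0|\ge\sigma/16$. Thus (2) gives
$$\mathbb E[Z_{\tau+i}-\theta]\ge4\delta p_i .$$
It remains to bound the shortfall of $u$ below $Z-\theta$. At calm lucky pairs there is none. Pairs that are not calm contribute at most $3\delta\sum_{i\le T}p_i+O(1)$ in total.

At the other calm pairs, the shortfall is $(Z-\theta)^+$. Values up to $1/T$ contribute $O(1)$. For $z\ge1/T$, the sets $\{Z\ge\theta+z/2\}$ are rich by (G1), provided $3g\le1/(4T_0)$. So, from a pair that is not lucky and has $Z-\theta\in(z,2z]$, the chain falls below $\theta+z/2$ within $m$ steps with probability at least $1/2$.

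By Doob's upcrossing inequality, the expected number of crossings of $[\theta+z/2,\theta+z]$ is $O(1/z)$. Such pairs therefore contribute $O(1)$ for each $z$, and $O(\log T)$ over all dyadic values of $z$.

Using (3) and $p_i\ge p_0$, we obtain
$$\sum_k\mathbb EY_k\ge\sigma\Lambda/4+\delta Tp_0/2-O(\log T).$$
Since $p_0\ge1-\lambda\Lambda$, either $\Lambda\ge(\log T_0)^2/2$ or $p_0\ge1/2$. In both cases the right side exceeds $\sigma\Lambda/8+12$. Finally, $\sum_k\mathbb E\bar Y_k\le\Lambda+5T$. ∎

**Live Pairs.** Fix $k$. A node at time $t$ has *distance* $j=k-t$. For a pair at distance $j>T$, let $U$ and $G$ be the means of $Y_k$ and $\bar Y_k$ when the chain, and $\tau$, are started afresh at that pair. Call the pair *live* if
$$G>0\quad\text{and}\quad U\ge\kappa_jG,\qquad\text{where }\kappa_j=2/T-1/j .$$
Live pairs lie in the band, since $U<0$ outside it.

For a live pair, let $J$ be the mean of $u_k^+$ restricted to the event that $\tau\ge k-T$ and all pairs visited at distances above $T$ are live. Put $J=0$ at other pairs.

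If that event fails, stop at the first pair that is not live or that follows a head. There the conditional mean of $Y_k$ is at most $\kappa_{j-1}$ times that of $\bar Y_k$. Hence $\kappa_jG\le U\le\kappa_{j-1}G+J$, and at live pairs
$$J\le G\le j^2J .\tag{4}$$
In particular $J>0$, and so $J\ge\delta(p/2)^j$.

Suppose that the live states form a rich set at each node of distance strictly between $T$ and $j$. A lucky pair produces a head with probability $\lambda$. From any other pair, the chain leaves the live pairs within $m$ steps with probability at least $1/2$. Therefore, at distance $j$,
$$J\le2(1-\lambda)^{\lfloor(j-T-1)/m\rfloor}.\tag{5}$$

**Lemma 11.** *At every node of distance $j>T$, the live states form a rich set.*

*Proof.* We use induction on $j$.

For $j\le T_1$, the vector $\mathbb E[u_k\mid v,\cdot]$ is available in $m+T_1$ steps and is at least $U$. On live states it is thus at least $\delta(p/2)^{T_1}/T$, and (G1) applies.

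Now let $j>T_1$. Write $j=j_0+n'L$ with $T_1-L<j_0\le T_1$, and put $x=-\log J$. By induction, (5) holds up to distance $j$. So live pairs at distance $j_0+tL\le j$ satisfy
$$x\ge\omega(T'+tL),\qquad\text{where }\omega=\lambda/(2m).\tag{6}$$

Let the *risk* $R(v,q)$ be the probability that the chain from $(v,q)$ has $u_k\ne0$, or visits a pair that is not calm at a distance above $T+m$. The risk is a supermartingale. In the first case, $\bar Y_k$ is at least the smaller of $\delta$ and the inverse square of the starting distance. In the second, $\tau<k-T$ with conditional probability at least $p^m$. Together with (4), this shows that live pairs at distance $j'$ satisfy
$$R\le O(j'^4)\,J .\tag{7}$$

*Step 1: from the tree to a route.* Fix a live pair $(v_{n'},q_{n'})$ at the given node. We construct live pairs $(v_t,q_t)$ at distance $j_0+tL$, for $t=n'-1,\dots,0$. In this proof, $q_0$ denotes the state at the end of this route.

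For a node $v'$ that lies $L$ steps below $v_t$, let $N_{v'}$ be the product of the matrices $M_{a,o}$ on the way to it. Then
$$J(v_t,q_t)\le\sum_{v',q'}N_{v'}(q_t,q')\,J(v',q').$$
At most $p^{-L}$ terms are non-zero, so the terms below $p^LJ(v_t,q_t)/2$ can be discarded at the cost of a factor 2.

If some term exceeds $J(v_t,q_t)$, select it alone. Otherwise, classify the terms by $q'$, by the integer parts of the logarithms of the entries of $N_{v'}$, and by the integer part of the logarithm of the term. There are $L^{O(1)}$ classes. Select one with the largest sum.

Let $q_{t-1}$ be the selected state, $\Gamma_t$ the set of selected nodes, and $M_t=\sum_{v'\in\Gamma_t}N_{v'}$. By Markov's inequality, some $v_{t-1}\in\Gamma_t$ has, in every state, at most $2d$ times the average risk over $\Gamma_t$. Consequently
$$M_t(q_t,q_{t-1})J(v_{t-1},q_{t-1})\ge\frac{J(v_t,q_t)}{L^{O(1)}},\qquad M_tR(v_{t-1},\cdot)\le4d\,R(v_t,\cdot).\tag{8}$$
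Let $e_t(i)\le R(v_t,i)$ be the probability that the chain from $(v_t,i)$ is not calm after $L$ steps.

*Step 2: the end of the route.* Say that a vector has *profile* $(q,f,y)$, where $f>0$ and $y\ge0$, if it is at least $f$ at $q$ and at least $-y(i)$ at every state $i$.

From $v_0$, the agent follows $\pi$ until time $k$ and then stops. During the first $L'$ steps, it may also stop early. On entering a node, it takes a set $S$ and, given the reading $r$, continues with probability
$$\tfrac12\big(1+\mathbf 1[r\in S]-(1-\gamma)|S|/d\big).$$
Given the state, this probability is $(1+\gamma)/2$ inside $S$ and $1/2$ outside.

For the moment, count early stops as payoff 0. Working backwards, let $S$ be the set of states in which continuing has positive value. By induction, the value at $v_0$ is at least $((1+\gamma)/2)^{L'}\mathbb E[u_k\mid v_0,\cdot]$, and also at least $-2^{1-L'}R(v_0,\cdot)$.

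Early stops cost at most $2R(v_0,i)$ from state $i$. They cost nothing if $R(v_0,i)<p^{L'}$, in which case we call $i$ *deep*. By (6) and (7), $q_0$ is deep. We obtain an available vector with profile $(q_0,f_0,y_0)$, where
$$f_0=\Big(\frac{1+\gamma}2\Big)^{L'}\frac{J(v_0,q_0)}T,\qquad y_0(i)=\begin{cases}2^{1-L'}R(v_0,i)&\text{if $i$ is deep,}\\4R(v_0,i)&\text{otherwise.}\end{cases}$$

*Step 3: one block of the route.* Write $M,e,q,q'$ for $M_t,e_t,q_t,q_{t-1}$, and put $c=\gamma^2/(8d^2)$. Take any available vector with a profile $(q',f,y)$ such that
$$\sum_{l\ne q'}M(q,l)y(l)+2e(q)\le\frac{M(q,q')f}{16dL}.\tag{9}$$
We claim that $L$ more steps yield the profile $(q,f',y')$, where
$$f'=\frac{M(q,q')f}{8d},\qquad y'(i)=2^{-cL}\sum_{l\ne q'}M(i,l)y(l)+2e(i).\tag{10}$$

The agent plays $L$ steps as $\pi$ does from $v_t$, reaching a node $v'$. If $v'\notin\Gamma_t$, it stops. Otherwise, consider the chain from $q$, conditioned on these observations and on ending in $q'$. Call a most likely state of this chain at each step its *hub* at that step. The agent estimates the frequency of visits to hubs from its readings. If the estimate is at least $1/(4d)$, it *accepts* and continues with the given vector. If not, it stops.

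Let $N=N_{v'}$, and let $N'(i,l)$ be the part of $N(i,l)$ on which the agent accepts. The probability of acceptance is an increasing function of the number of visits to hubs. We need three estimates.

- The conditioned chain has mean frequency at least $1/d$. So it has frequency at least $1/(2d)$ with probability at least $1/(2d)$. By Hoeffding's inequality, $N'(q,q')\ge N(q,q')/(4d)$.
- A path that visits no hub is accepted with probability at most $2^{-cL}$.
- Consider the paths from $i$ to $l$ whose last visit to a hub is at a given step, with hub $z$. Write $N(q\to z)$ and $N(z\to l)$ for the weights before and after that step. We have $N(q\to z)N(z\to q')\ge N(q,q')/d$ and $N(q\to z)N(z\to l)\le N(q,l)$. Thus $N(z\to l)\le dN(z\to q')N(q,l)/N(q,q')$. Replacing the part after $z$ by a path to $q'$ cannot reduce the probability of acceptance. So these paths contribute at most $dN'(i,q')N(q,l)/N(q,q')$.

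Sum over the $L$ steps and over $\Gamma_t$, whose matrices agree up to a factor 2. For $M'=\sum N'$ we obtain
$$M'(i,l)\le4dL\,M'(i,q')\frac{M(q,l)}{M(q,q')}+2^{-cL}M(i,l).$$
Stopping costs at most $2e(i)$. By (9), the new value at $i$ is at least $\frac34M'(i,q')f-y'(i)$. At $q$, this is at least $f'$, which proves the claim.

*Step 4: min-plus form.* Encode block $t$ as a letter on the indices $Q\cup\{\bot\}$, with labels $q$ and $q'$. Put $\chi=M(q,q')/(8d)$. For $i\in Q$ and $l\in Q\setminus\{q'\}$, its entries at $(i,l)$, $(i,\bot)$ and $(\bot,\bot)$ are
$$\Big\lfloor\log\frac{\chi\,2^{cL}}{dM(i,l)}\Big\rfloor,\qquad\Big\lfloor\log\frac{\chi}{2d\,e(i)}\Big\rfloor,\qquad\lfloor\log\chi\rfloor .$$
Its test has the following entries at $l$ and $\bot$:
$$\Big\lfloor\log\frac{\chi}{2dL\,M(q,l)}\Big\rfloor,\qquad\Big\lfloor\log\frac{\chi}{4dL\,e(q)}\Big\rfloor .$$
All other entries are $\infty$, as are those with denominator 0. Put $a_0(i)=\lfloor\log(f_0/y_0(i))\rfloor$ and $a_0(\bot)=\lfloor\log f_0\rfloor$. All finite entries have absolute value $O(T_0)$.

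Along any word over these letters, the update (10) preserves the inequalities $y(i)\le f2^{-a(i)}$ and $1\le f2^{-a(\bot)}$. A non-negative test value then implies (9). So every word with right label $q_0$ and non-negative test values yields an available vector.

We claim that, on the original route, with $A=2+\log d$:

- the $t$-th test value is at least $At$;
- for every state $i$ that is live at $v_{n'}$,
$$a_{n'}(i)\ge x(v_{n'},i)-x(v_{n'},q_{n'})+An' .\tag{11}$$

Both quantities are minima over paths that start at some level $t\ge1$, in a state $i$ that is live at $v_t$. For the test, $i=q_t$. Such a path makes $r$ moves within $Q$, and then reaches level 0 or moves to $\bot$.

By (8), the product of its $r$ entries of the matrices $M$, times the risk of its last pair, is at most $(4d)^rR(v_t,i)$. Also by (8), the product of $f_0$ and the first $t$ factors $\chi$ is at least
$$J(v_t,q_t)\Big(\frac{1+\gamma}2\Big)^{L'}T_0^{-O(t)} .$$
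Using (7), the cost of the path is therefore at least
$$x(v_t,i)-x(v_t,q_t)+cL(r-1)+\Delta-O(t\log T_0).$$
Here $\Delta=L'\log(1+\gamma)$ if the path ends in a deep state at level 0, and $\Delta=-L'$ otherwise.

In the first case, $r=t$. Since $L'\gg L\gg\log T_0$, the last three terms add up to more than $At$.

In the second case, the last pair has risk at least $p^{L'}$. Hence $p^{rL+L'}\le(4d)^rR(v_t,i)$. By (6) and (7), $rL=\Omega(\omega(T'+tL))$. Since $\omega T'\gg L'$ and $\omega L\gg\log T_0$, the last three terms again add up to more than $At$. This proves the claim.

*Step 5: shortening.* Build a route for each live state $q$ at the given node, and write $x_q$ for its value of $x$. All these routes have length $n'$. Combine them into one word, with block-diagonal letters, tuples as labels, and concatenated tests. Apply Lemma 7.

We obtain one scale $s$ and, for each $q$, a word of length at most $\ell$ with non-negative test values. By Step 4, this word yields a vector $\beta^q$, available in $m+T_1+\ell L$ steps. By (11) and $sn'\ge1$, there is $f^q>0$ with
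$$\beta^q(q)\ge f^q,\qquad\beta^q(i)\ge-\frac{f^q}{2d}\,2^{-s(x_i-x_q)}\quad\text{for all live }i\ne q .$$

Mix these vectors with weights proportional to $2^{-sx_q}/f^q$. Before normalisation, the entry at a live state $i$ is at least $2^{-sx_i}/2$. Moreover,
$$s|x_i|=O(T_0+\ell L),\qquad f^q\ge2^{-O(T_0+\ell L)} .$$
So, on the live states, the mixture exceeds a positive computable constant that is independent of $j$, $k$ and $\pi$. We require $3g$ to be below this constant, and $h\ge m+3T_0+\ell L$. Then (G1) shows that the live states form a rich set. ∎

**End of the Proof.** By Lemma 11, inequality (5) holds at all distances above $T$. Let $k>T_1$. Initial pairs that are not live contribute at most 0 to $\mathbb E[Y_k-2\bar Y_k/T]$. By (4) and (5), the live ones contribute at most
$$2k^2(1-\lambda)^{\lfloor(k-T-1)/m\rfloor}.$$
Summed over $k>T_1$, this is below 1.

By Lemma 10, some $k\le T_1$ therefore has $\mathbb EY_k\ge1/(T_1+1)$. For such $k$ we have $Y_k\le u_k$. Following $\pi$ for $k$ steps and then stopping gives a vector $\beta\in K_{n+h}$ with
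$$b\cdot\beta\ge\theta+\frac1{T_1+1}.$$
For $3g\le1/(3T_0+1)$, this contradicts (1). ∎

### Proof of Theorem 3

Let $G_t$ be $t$ times the $k\times k$ identity plus $1-t$ times the uniform stochastic matrix. Then $O_t=OG_t$ and $G_sG_t=G_{st}$. So $O_t$ has rank $d$ for $t>0$. Moreover, an agent with sensor $O_t$ can simulate $O_s$ for $s\le t$. Hence $v(t)=\mathsf{val}(\mathcal P\otimes O_t)$ is non-decreasing.

Take a rational $t>1$ with $O_t\in\mathcal O$. Let $N_\gamma$ be the sensor that returns independent readings of $O$ and $S_\gamma$. Since $G_{1/t}$ has positive entries, $N_0=O_tG$ for a stochastic matrix $G$ with positive entries. Let $O_t^+$ be the Moore–Penrose right inverse of $O_t$, and put
$$G'=G+O_t^+(N_\gamma-N_0).$$
The rows of $G'$ sum to 1, and $O_tG'=N_\gamma$. For small $\gamma$ its entries are positive, and such a rational $\gamma$ can be found by search.

An agent with sensor $O_t$ can therefore simulate $(\mathcal P\otimes O)^\gamma$. A lower bound on the non-zero probabilities of $\mathcal P\otimes O$ is computable, because $O$ is positive. So Theorem 2 gives a computable $H_t$ such that, for every $n$,
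$$\mathsf{val}_n(\mathcal P\otimes O)\le v(1)\le\mathsf{val}_{H_t}(\mathcal P\otimes O_t)+\varepsilon/2 .$$

Both bounds can be computed to any precision. The procedure searches over $n$, $t$ and the precision until it has enclosed $v(1)$ in an interval shorter than $\varepsilon$. This proves item 1.

If it never halts, then $\lim_{t\downarrow1}v(t)-v(1)\ge\varepsilon/2$. A monotone function with values in $[0,1]$ has at most $2/\varepsilon$ such jumps. This proves item 2.

The value is lower semicontinuous in $O$, so the sensors with a positive jump form a Borel set. This set meets every ray in countably many points. Integration in polar coordinates around $O_{\mathrm{unif}}$ proves item 3. ∎

### Proof of Theorem 5

*Inapproximability.* Take a probabilistic automaton with matrices $M_a$. We use a variable for each action, a variable $m_q$ for each state, a variable $\mathit{end}$, and variables $r_0,\dots,r_8$. Put
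$$\mathit{leaf}=\neg\bigcirc\top,\qquad s_q=\neg\mathit{leaf}\land\neg\bigcirc\neg m_q .$$
Thus $s_q$ says that some child satisfies $m_q$. Let $\psi$ state the following.

- At most one $s_q$ holds, and at most one $r_i$ holds.
- If $s_q$ holds, then exactly one of $\mathit{end}$ and the action variables holds.
- $s_q\land a$ implies $\bigwedge_{q'}\circledcirc_{\ge M_a(q,q')}s_{q'}$.
- $s_q\land\mathit{end}$ implies $\circledcirc_{\ge1}(r_0\land\mathit{leaf})$ if $q\in F$, and $\bigwedge_{i=1}^8\circledcirc_{\ge1/8}(r_i\land\mathit{leaf})$ otherwise.

Take $\phi=s_{q_0}\land(\psi\,U\,(\psi\land\mathit{leaf}))$, which enforces $\psi$ at every node.

In any model, a trace of positive probability spells an action sequence $w$, then $\mathit{end}$, then some $r_i$. Its probability is at most the acceptance probability of $w$ if $i=0$, and at most $1/8$ otherwise.

Conversely, unfold the automaton on $w$, and mark each state $q$ by an extra leaf of probability 0 labelled $m_q$. The states are then invisible in the traces of positive probability, and the trace ending in $r_0$ has exactly the acceptance probability of $w$.

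Hence $\mathsf{opt}(\phi)$ lies between the value of the automaton and the maximum of that value and $1/8$. An approximation within $1/4$ would separate values above $7/8$ from values at most $1/8$.

*Computability.* The type of a node is determined by its valuation, the set of types of its children, and the distribution on those types. For a fixed type and a fixed set of child types, the admissible distributions are described by finitely many rational linear inequalities, some of them strict. We can therefore compute the types that occur, by saturation from the leaves. For each type we can also compute the finitely many non-empty polyhedra of admissible distributions.

Define a POMDP on $Q$ with goal *win*. An action consists of a move of the plan and, for each type that an inner node can have, a vertex of the closure of one of its polyhedra.

- If the move is to stop, the process goes to *win* from types that a leaf can have, and to *lose* from the others.
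- Otherwise, it draws the next type from the chosen vertex. It goes to *lose* if there is no such vertex, or if the named values of $V$ are wrong.

The observation is the valuation of the new type, with a dummy observation for *win* and *lose*.

Fix a model and a plan. The success probability at a node is linear in the distribution on its children. By backward induction on the observed history, it is at most what the POMDP achieves from the type of that node, with the same plan and the best vertices. Thus $\mathsf{opt}(\phi)$ is at most the largest value of the POMDP over initial types containing $\phi$.

Conversely, unfold a deterministic $H$-step strategy of the POMDP with sensor $S_\gamma$. Replace each vertex by a nearby point of its polyhedron, and create one child for each child type and reading. Where the strategy stops successfully, make the node a leaf. Where it fails or runs out of steps, attach any sensed subtree of the required type. This gives a $\gamma$-sensed model and a plan whose success probability is arbitrarily close to that of the strategy.

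Let $r$ be the largest value of $\mathsf{val}_H$ for this POMDP with sensor $S_\gamma$, over the initial types containing $\phi$. With $H$ taken from Theorem 2, we obtain $\mathsf{opt}(\phi)-\varepsilon\le r\le\mathsf{opt}^\gamma(\phi)$. ∎
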